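# Unbounded Gains of α-SVRG over SGD and SVRG under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-SVRG algorithm interpolates between SGD (α = 0) and SVRG (α = 1). Xiao, Park and Vlaski analyzed it under strong convexity and observed that an intermediate α can outperform both endpoints. We determine how large this gain can be. We construct a problem with two smooth convex losses in three dimensions on which every α ∈ (0,1) reaches mean-square deviation ε in $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, independently of the condition number κ. On the same problem, SGD and SVRG need $\Omega(\kappa\log(1/\epsilon))$ iterations for every learning rate and snapshot period. A second example, with absolute constants, also defeats learning-rate schedules for both methods and momentum for SVRG. We then prove a converse. Under a mild learning-rate condition, if α-SVRG contracts within $T$ iterations up to an error floor ε, then SVRG converges at the same rate up to a floor $O(T\epsilon)$. The factor $T$ is optimal.

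## I. Introduction

We study the finite-sum problem

$$w^o=\arg\min_w J(w),\qquad J(w)=\frac1N\sum_{n=1}^N Q(w;x_n),\tag{1}$$

where the risk $J$ is strongly convex. Stochastic gradient descent (SGD) follows the gradient of one randomly drawn loss. SVRG [2] corrects this gradient using a snapshot model that is refreshed every $m$ iterations. The α-SVRG algorithm of Yin et al. [3] scales the correction by $\alpha\in[0,1]$:

$$w_i=w_{i-1}-\mu\Big(\nabla Q(w_{i-1};\boldsymbol x_i)-\alpha\nabla Q(\bar w_{i-1};\boldsymbol x_i)+\alpha\nabla J(\bar w_{i-1})\Big).\tag{2}$$

The samples $\boldsymbol x_i$ are independent and uniform, and $\bar w_i=w_{km}$ for $km\le i<(k+1)m$. We call each such group of $m$ iterations an epoch.

Xiao, Park and Vlaski [1] proved a convergence bound for (2) that covers all α. They also reported a regression experiment in which α = 0.2 beats both endpoints. Their theoretical comparison is between upper bounds, all of which diverge with the condition number. It therefore does not determine how much an intermediate α can gain over well-tuned SGD and SVRG.

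Related interpolations leave the same question open. Gorbunov et al. [4] give upper bounds for a mixture of SGD and loopless SVRG. Bercu et al. [5] show that a coefficient λ in SAGA multiplies the asymptotic covariance by $(1-\lambda)^2$, which favors full variance reduction.

Benefits of noise are better understood for non-convex models. Noise smooths the risk [6], and it induces a drift along manifolds of minimizers [7]–[9]. Our examples use such a drift, which is also akin to dither in control [10]. A drift alone does not separate α-SVRG from SGD, since SGD is noisy too. The additional ingredient here is that a stale snapshot carries α-SVRG into a region that SGD never visits, although α-SVRG has less noise at the minimizer.

In this work we show that the gain over both endpoints can be of the order of the condition number, for every α ∈ (0,1). We also establish the sharp trade-off between this gain and the error floor. To our knowledge, no unbounded separation of this kind was previously known under strong convexity.

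## II. Preliminaries

### A. Regularity Conditions

**Assumption 1 (Smooth convex losses).** Each $Q(\cdot;x_n)$ is convex and has a δ-Lipschitz gradient.

**Assumption 2 (Strongly convex risk).** The risk $J$ is ν-strongly convex.

These conditions imply those of [1]. We write

$$\kappa=\frac\delta\nu,\qquad D(w)=J(w)-J(w^o),\qquad \sigma^2=\mathbb E\|\nabla Q(w^o;\boldsymbol x)\|^2,\qquad \beta=(1-\alpha)\sigma .$$

### B. Gradient Noise Bound

Let $s$ be the difference between the search direction in (2) and $\nabla J(w)$. The following estimate is standard.

**Lemma 1 (Gradient noise).** For fixed $w$ and $\bar w$,

$$\mathbb E\|s\|^2\le 6\delta D(w)+6\delta D(\bar w)+3\beta^2 .$$

To see this, put $\xi(w)=\nabla Q(w;\boldsymbol x)-\nabla J(w)$, so that

$$s=[\xi(w)-\xi(w^o)]-\alpha[\xi(\bar w)-\xi(w^o)]+(1-\alpha)\xi(w^o).$$

Each bracket is a centered gradient difference. It is controlled by the inequality $\mathbb E\|\nabla Q(w;\boldsymbol x)-\nabla Q(w^o;\boldsymbol x)\|^2\le2\delta D(w)$ of [2].

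### C. Iteration Complexity

As in [1], performance is measured by the mean-square deviation (MSD) and by

$$i^o=\min\{i:\ \mathbb E\|w_i-w^o\|^2\le\epsilon\}.$$

The guarantee of [1, Theorem 3] consists of a geometrically decaying term and an error floor. It requires $\mu<\nu/((2\alpha+7)\delta^2)$, so its time constant is at least of order $\kappa^2$ for every α.

Two elementary facts restrict any separation. First, SVRG with $m=1$ is gradient descent, which achieves $i^o\le\lceil\kappa\ln(\|w_0-w^o\|^2/\epsilon)\rceil$. At fixed accuracy, the gain is therefore $O(\kappa)$. Second, if $J$ is quadratic, then $\mathbb E w_i$ is the gradient descent iterate. By Jensen's inequality, no α is then ahead of SVRG with $m=1$.

## III. Gains of α-SVRG under Strong Convexity

Our examples have two samples, $x_1=+1$ and $x_2=-1$. Iterations and gradient evaluations thus agree within a factor of four. Write $w=(u,v,z)$ with scalar $u$ and $v$, and let

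$$Q(w;x)=F(u,z)+\frac{1+\rho x}{2}v^2-\sigma xv+h(u,v),\tag{3}$$

$$h(u,v)=\tfrac12(v+\gamma u-2\gamma)_+^2+\tfrac12(v-\gamma u-2\gamma)_+^2 .$$

Here $\rho\in[0,1]$, $\gamma\in(0,\frac12]$, and $F$ is a positive definite quadratic form with $\nabla^2F\preceq\operatorname{diag}(2,4I)$.

The squared-hinge term $h$ is convex and continuously differentiable, with Hessian at most $\operatorname{diag}(2\gamma^2,2)$ on each of its pieces. Hence Assumption 1 holds with $\delta=4$. The risk is $J=F+v^2/2+h$, its minimizer is $w^o=0$, and the parameter σ agrees with its definition in Sec. II.

The coordinate $u$ will be nearly flat. It moves quickly only when $v$ is large enough to activate the hinge. Proofs of the three theorems below are in Sec. IV.

**Theorem 1 (Separation from SGD and SVRG).** In (3), take $z\in\mathbb R$, $F=\frac\nu2u^2+2z^2$ with $\nu\in(0,1]$, and $\gamma=\sigma\in(0,\frac12]$.

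(a) Let $\alpha\in(0,1)$ and $\mu\in(0,\frac18]$, and let $m$ satisfy

$$(\alpha\rho+1-\rho)\,\mu\sum_{t=0}^{m-1}\big(1-\mu(1-\rho)\big)^t>2 .\tag{4}$$

There is $c=c(\alpha,\rho,\mu,m)>0$, independent of ν and σ, such that for all $w_0$ and $i$,

$$\mathbb E\|w_i-w^o\|^2\le10e^{-c\sigma^2i}\|w_0-w^o\|^2+4(1-\alpha)^2\sigma^2 .\tag{5}$$

(b) Let $\alpha\in\{0,1\}$, $u_0,z_0\in[\frac12,1]$ and $|v_0|\le(1-\rho)\sigma/2$. For all $\mu>0$, $m\ge1$ and $i$,

$$\mathbb E\|w_i-w^o\|^2\ge\tfrac3{16}e^{-2\nu i}.\tag{6}$$

For $\rho=1$, condition (4) reads $\alpha\mu m>2$, so a single problem serves all α ∈ (0,1). For $\rho\in(\frac12,1)$, the condition holds for large $m$ whenever $\alpha>(1-\rho)/\rho$. The slow initial points then fill a box with nonempty interior that does not depend on ν, μ or $m$.

Setting $\sigma^2=\epsilon/8$ in (5) gives the following comparison.

**Corollary 1 (Iteration complexity).** Let $0<\epsilon<3/16$, $\rho=1$, $\sigma^2=\epsilon/8$ and $w_0=(1,0,1)$. For every α ∈ (0,1), α-SVRG with $\mu=1/8$ and $m=\lceil17/\alpha\rceil$ has

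$$i^o\le\frac{C_\alpha}{\epsilon}\ln\frac{40}{\epsilon},$$

where $C_\alpha$ depends only on α. For every μ and $m$, both SGD and SVRG have

$$i^o\ge\frac\kappa8\ln\frac{3}{16\epsilon}.$$

For fixed α and ε, the gain is thus of order κ, the largest possible by Sec. II-C.

The constant $C_\alpha$ from our proof is very large, because $c$ is exponentially small in $m$. The next example takes α close to one. It has absolute constants and admits stronger competitors.

**Theorem 2 (Schedules and momentum).** Let $0<\epsilon<1/4$ and let $d\ge1$ be an integer. There are a problem of the form (3) in dimension $d+2$, with $d\ge\epsilon\sqrt\kappa/350$, and a point $w_0$ with $\|w_0\|^2\le2$, such that:

(a) α-SVRG with $\alpha=1-\frac1{15d}$, $\mu=\frac12$ and any $m$ has $i^o\le3\lceil500\,\epsilon^{-1}\ln(3/\epsilon)\rceil$.

(b) The SVRG direction always equals $\nabla J$, and every method with

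$$w_i\in w_0+\operatorname{span}\{\nabla J(w_0),\dots,\nabla J(w_{i-1})\}$$

has $i^o>d$. This includes SVRG with adaptive learning rates, arbitrary snapshots and momentum.

(c) SGD with any deterministic sequence of nonnegative learning rates has $i^o>d$.

In both examples, the time constant of α-SVRG is inversely proportional to its error floor. The converse below shows that this dependence is necessary in the learning-rate range it covers. Let $H=\sum_{t=1}^m1/t$.

**Theorem 3 (Limit on the gain).** Let Assumptions 1 and 2 hold, with $\alpha\in[0,1]$ and $\mu\le1/(100\delta H)$. Suppose that, for some positive multiple $T$ of $m$, α-SVRG satisfies

$$\mathbb E\|w_T-w^o\|^2\le\tfrac14\|w_0-w^o\|^2+\epsilon\quad\text{for all }w_0,\tag{7}$$

and that $\mathbb E\|w_1-w^o\|^2\le\epsilon$ when $w_0=w^o$. Then SVRG with the same μ and $m$ satisfies, for all $w_0$ and $i=km$,

$$\mathbb E\|w_i-w^o\|^2\le(1+m)e^{-i/(25T)}\|w_0-w^o\|^2+104\,T\epsilon .\tag{8}$$

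Both hypotheses follow from any bound of the form (5).

**Corollary 2 (Sharpness).** For every α ∈ (0,1), the floor in (8) cannot be replaced by $o(T)\,\epsilon$, even for a fixed suitable pair $(\mu,m)$.

Indeed, take $\rho=1$ and $\mu=1/(400H)$ in Theorem 1, with $m$ so large that $\alpha\mu m>2$. By (5), the hypotheses of Theorem 3 hold with $\epsilon=4\sigma^2$ and $T=m\lceil\ln(40)/(c\sigma^2m)\rceil$, for every ν. Let $\nu\to0$ in (6), and then $i\to\infty$. This shows that any valid floor in (8) is at least $3/16$. As $\sigma\to0$, however, $T\to\infty$ while $T\epsilon$ stays bounded.

### A. Take-Away

Residual noise can remove the condition number from the iteration complexity of a problem on which neither SGD nor SVRG can do so. Its price is quantified by Theorem 3. If SVRG stalls at distance $R$ from the minimizer, then α-SVRG with floor ε needs a time constant $T=\Omega(R^2/\epsilon)$, and Theorem 1 attains this order.

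These statements concern the MSD, the criterion of [1]. For the excess risk, gradient descent already has an $O(1/i)$ guarantee that does not involve ν.

## IV. Proofs

### A. Dynamics on the Examples

Put $p=(v+\gamma|u|-2\gamma)_+$ and $q=(v-\gamma|u|-2\gamma)_+$. One step of (2) with sample $x$ is

$$u'=u-\mu\,\partial_uF-\mu\gamma(p-q)\operatorname{sign}u,\qquad z'=z-\mu\nabla_zF,\tag{9}$$

$$v'=\big(1-\mu(1+\rho x)\big)v+\mu x(\alpha\rho\bar v+\beta)-\mu(p+q).\tag{10}$$

We call (10) without its last term the *linear recursion*, and denote its solution by $\hat v$. We use four properties of the hinge.

- **(P1)** $0\le p-q\le2\gamma|u|$.
- **(P2)** If $v\ge2\gamma$, then $p-q\ge\gamma|u|$. Otherwise $q=0$ and $p\le\gamma|u|$.
- **(P3)** If $|u|\le1$ and $v\le\gamma$, then $p=q=0$.
- **(P4)** If $\mu\le\frac12$, then $|v-\mu(v+p+q)|\le(1-\mu)|v|+\mu\gamma|u|$.

The first three follow directly from the definitions. For (P4), write

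$$p+q=2(v-2\gamma)_++\big(\gamma|u|-|v-2\gamma|\big)_+ .$$

The second term lies in $[0,\gamma|u|]$. The first equals $\lambda v$ for some $\lambda\in[0,2]$, and $|1-\mu-\mu\lambda|\le1-\mu$.

### B. Proof of Theorem 1(a)

*Step 1: the linear recursion can reach 2γ from any snapshot.* Set

$$a=1-\mu(1-\rho),\qquad G=\mu\sum_{t<m}a^t,\qquad b=\alpha\rho+1-\rho\in(0,1].$$

Then $a^m=1-(1-\rho)G$. Call an epoch *negative* if all its samples equal −1. Under the linear recursion, a negative epoch maps its initial value $y$ to

$$a^my-G(\alpha\rho y+\beta)=y^*-\Lambda(y-y^*),$$

where $y^*=-\beta/b\le-\beta$ and $\Lambda=bG-1$. Condition (4) says that $\Lambda>1$.

From any $y$, some epoch ends at distance at least $\mu a^{m-1}\beta$ from $y^*$. If $y\ge0$, the negative epoch does. If $y<0$, change its first sample to +1. This raises the first iterate by $2\mu(\beta-(1-\alpha)\rho y)\ge2\mu\beta$, and hence the last by at least $2\mu a^{m-1}\beta$. One of these two epochs therefore works.

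Let $j\ge0$ be the least integer with

$$\Lambda^j\mu a^{m-1}(1-\alpha)\ge2+1/b .$$

After either $j$ or $j+1$ further negative epochs, the deviation from $y^*$ is positive. At that time $\hat v\ge y^*+(2+1/b)\sigma\ge2\gamma$.

Put $\ell=(j+3)m$, which depends only on $(\alpha,\rho,\mu,m)$. From any snapshot, with probability at least $2^{-\ell}$, we have $\hat v_\tau\ge2\gamma$ at some time $\tau<\ell$.

*Step 2: on this event, u contracts.* Count time from the snapshot, and start $\hat v$ at $v_0$. By (9), (P1) and $\mu(\nu+2\gamma^2)\le1$,

$$|u_{t+1}|=(1-\mu\nu)|u_t|-\mu\gamma(p_t-q_t).\tag{11}$$

In particular, $|u_t|$ is nonincreasing on every sample path. We claim that on the event of Step 1, some $t\le\tau$ satisfies

$$p_t-q_t\ge(1+\mu)^{-\ell}\gamma|u_\ell| .\tag{12}$$

If $v_t\ge2\gamma$ for some $t\le\tau$, this follows from (P2). Otherwise $q_t=0$ for all $t\le\tau$. Let $P=\max_{t\le\tau}p_t$ and $M_t=\max_{t'\le t}|v_{t'}-\hat v_{t'}|$. Subtracting the two recursions gives $M_{t+1}\le(1+\mu)M_t+\mu P$, so $M_\tau\le((1+\mu)^\ell-1)P$. Therefore

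$$P\ge v_\tau-2\gamma+\gamma|u_\tau|\ge\gamma|u_\ell|-\big((1+\mu)^\ell-1\big)P,$$

which proves (12).

Let $\eta=\mu(1+\mu)^{-\ell}\gamma^2\le1$. By (11) and (12), $|u_0|-|u_\ell|\ge\eta|u_\ell|$. Hence $u_\ell^2\le(1-\eta/2)u_0^2$ on the event. Define

$$c=\frac{\mu}{2\ell(2+2\mu)^\ell},\qquad\omega=e^{-c\gamma^2}.$$

Conditionally on the past, each block of ℓ iterations contracts $u^2$ in expectation by at least the factor $1-c\ell\gamma^2$. Using monotonicity within blocks, we obtain

$$\mathbb Eu_i^2\le e^{-c\ell\gamma^2\lfloor i/\ell\rfloor}u_0^2\le2\omega^iu_0^2 .\tag{13}$$

*Step 3: the remaining coordinates.* Rewrite (10) as

$$v'=[v-\mu(v+p+q)]-\mu x(\rho v-\alpha\rho\bar v-\beta).$$

The sample $x$ has mean zero. Using (P4), convexity of the square and $\mu\le\frac18$, we get

$$\mathbb Ev_{i+1}^2\le\big(1-\tfrac{5\mu}8\big)\mathbb Ev_i^2+\tfrac{3\mu}8\mathbb E\bar v_i^2+\mu\gamma^2\mathbb Eu_i^2+\mu\beta^2 .$$

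Our choice of $c$ ensures $\omega^{-m}\le\frac43$ and $\omega\ge1-\frac\mu{16}$. We show by induction that

$$\mathbb Ev_i^2\le4\beta^2+8\omega^i\|w_0\|^2 .\tag{14}$$

This holds at $i=0$. In the induction step, the coefficient of $\beta^2$ is $4(1-\mu/4)+\mu=4$. By (13), the coefficient of $\omega^i\|w_0\|^2$ is at most

$$8\big(1-\tfrac{5\mu}8+\tfrac\mu2\big)+2\mu\gamma^2\le8-\tfrac\mu2\le8\omega .$$

Finally, $z_i^2=(1-4\mu)^{2i}z_0^2\le\omega^iz_0^2$. Adding this to (13) and (14) gives (5). ∎

### C. Proof of Theorem 1(b)

If $\mu>\frac12$, then $z_i^2=(1-4\mu)^{2i}z_0^2\ge\frac14$, and (6) holds.

Let $\mu\le\frac12$. It suffices to show that, with probability at least 3/4, $\hat v_i\le\sigma$ for all $i$. On that event, induction with (P3) gives $v_i=\hat v_i$ and $u_i=(1-\mu\nu)^iu_0$. Then (6) follows from $u_0\ge\frac12$ and $1-\nu/2\ge e^{-\nu}$.

*SGD.* The linear recursion is $\hat v'=(1-\mu(1+\rho x))\hat v+\mu x\sigma$. For either sample, this map is nondecreasing and sends σ to a value at most σ. Hence $\hat v_i\le\sigma$ on every path.

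*SVRG.* In an epoch with snapshot value $y$, the linear recursion is

$$\hat v_{t+1}=(1-\mu)\hat v_t-\mu\rho x(\hat v_t-y).$$

Condition on the start of the epoch. Since $\mathbb E\hat v_t=(1-\mu)^ty$, we have $\mathbb E(\hat v_t-y)^2\le\mathbb E\hat v_t^2+y^2$. Thus $\mathbb E\hat v_t^2\le y^2$ implies

$$\mathbb E\hat v_{t+1}^2\le(1-2\mu+3\mu^2)y^2\le y^2 .$$

The squared snapshots therefore form a nonnegative supermartingale. By the maximal inequality, with probability at least 3/4 all snapshots have magnitude at most $2|v_0|\le(1-\rho)\sigma$. On this event,

$$|\hat v_{i+1}|\le\big(1-\mu(1-\rho)\big)|\hat v_i|+\mu(1-\rho)\sigma,$$

so $|\hat v_i|\le\sigma$ for all $i$. ∎

### D. Proof of Theorem 2

We take for $F$ a chain quadratic of the type used by Nesterov [11]. Set

$$\rho=0,\qquad\gamma^2=\epsilon/100,\qquad\sigma=90d\gamma,\qquad\zeta=\gamma^2/\sqrt d,$$

$$F(u,z)=\frac12\sum_{j=0}^d\big(z^{(j+1)}-z^{(j)}\big)^2,$$

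where $z\in\mathbb R^d$, with the conventions $z^{(0)}=0$ and $z^{(d+1)}=\zeta u$. Start at $u=1$, $v=0$ and $z=(\zeta,\dots,\zeta)$.

We have $2F\le4\|z\|^2+2\zeta^2u^2$, as required in (3). The Cauchy–Schwarz inequality gives $(z^{(j)})^2\le2jF$, so

$$u^2+\|z\|^2\le2F\Big(d^2+\frac{d+1}{\zeta^2}\Big)\le2F\cdot\frac{3d^2}{\gamma^4}.$$

We may therefore take $\nu=\gamma^4/(3d^2)$, which yields $d\ge\epsilon\sqrt\kappa/350$.

*(a)* Here $\beta=6\gamma$. Each $z^{(j)}$ is replaced by the mean of its two neighbors, and for $u\ge0$,

$$u'=\big(1-\tfrac{\zeta^2}2\big)u+\tfrac\zeta2z^{(d)}-\tfrac\gamma2(p-q),\qquad v'=\tfrac12(v-p-q)+3\gamma x .$$

By (P1) and (P4), the set where $u\in[0,1]$, $|v|\le7\gamma$ and $z\in[0,\zeta]^d$ is invariant. On it, $u'\le u+\zeta^2/2$, and so $u'^2\le u^2+\zeta^2$. When $v\ge2\gamma$, (P2) improves this to $u'^2\le(1-\gamma^2/2)^2u^2+\zeta^2$.

When $v<2\gamma$ and $x=+1$, (P2) gives $v'\ge(v+5\gamma)/2$. Since $v_i\ge-7\gamma$, two consecutive samples +1 force one of $v_i,v_{i+1},v_{i+2}$ to be at least 2γ. These samples occur with conditional probability 1/4, so

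$$\mathbb Eu_{i+3}^2\le(1-\gamma^2/5)\,\mathbb Eu_i^2+3\zeta^2 .$$

Iterating and adding the other coordinates gives

$$\mathbb E\|w_{3k}\|^2\le e^{-k\gamma^2/5}+15\gamma^2+49\gamma^2+\gamma^4\le e^{-k\epsilon/500}+0.65\,\epsilon,$$

which proves (a).

*(b)* The difference $\nabla Q(w;x)-\nabla J(w)$ does not depend on $w$, so the SVRG direction is $\nabla J(w)$. Suppose that $w$ differs from $w_0$ only in $z^{(1)},\dots,z^{(j)}$, where $0\le j<d$. By (P3) and the form of $F$, the gradient $\nabla J(w)$ is supported on $z^{(1)},\dots,z^{(j+1)}$. By induction, $u_i=1$ for all $i\le d$.

*(c)* SGD applies the map $w\mapsto w-\mu_j\nabla J(w)$ and adds independent centered noise of variance $\mu_j^2\sigma^2$. This map fixes 0 and multiplies distances by at least $(1-4\mu_j)_+$.

Let $V_j=\mathbb E\|w_j-\mathbb Ew_j\|^2$, which is half the mean-square distance between two independent copies of $w_j$. Then

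$$V_{j+1}\ge(1-4\mu_j)_+^2V_j+\mu_j^2\sigma^2 .$$

Since $(1-4\mu_j)_++4\mu_j\ge1$, the Cauchy–Schwarz inequality gives $1/V_{j+1}\le1/V_j+16/\sigma^2$ whenever $V_j>0$.

Fix $i\le d$. If $\mu_j\ge1/(8d)$ for some $j<i$, then

$$1/V_i\le(64d^2+16d)/\sigma^2<1/\epsilon,$$

because $\sigma^2=81d^2\epsilon$. Otherwise,

$$\mathbb E\|w_i\|^2\ge\big(1-\tfrac1{2d}\big)^{2d}\|w_0\|^2\ge\tfrac14 .$$

In both cases the MSD exceeds ε. ∎

### E. Proof of Theorem 3

We first bound how far α-SVRG can travel from a point of small excess risk. Together with (7), this forces a growth condition on $J$, from which SVRG also benefits.

*Step 1: an epoch inequality.* Consider one step $w\mapsto w'$, conditionally on the past, and let $y$ be any point determined by the past. Write $g=\nabla J(w)$. Convexity and smoothness, with $\mu\delta\le1$, give

$$\mathbb E\|w'-y\|^2\le\|w-y\|^2-2\mu\big(J(w)-J(y)\big)+\mu^2\|g\|^2+\mu^2\mathbb E\|s\|^2,$$

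$$\mathbb EJ(w')\le J(w)-\tfrac\mu2\|g\|^2+\tfrac\mu2\mathbb E\|s\|^2 .$$

Combining them,

$$\mathbb E\|w'-y\|^2+2\mu\,\mathbb E[D(w')-D(y)]\le\|w-y\|^2+2\mu^2\mathbb E\|s\|^2 .\tag{15}$$

From now on, expectations are unconditional. Fix an epoch $k$ and put

$$D_t=\mathbb ED(w_{km+t}),\qquad A_k=\frac1m\sum_{t=1}^mD_t,\qquad B_k=D_0 .$$

Let $V_k$ be the largest value of $\mathbb E\|s\|^2$ among the $m$ steps of the epoch.

We control $D_t$ by the suffix-averaging argument of Shamir and Zhang [12]. Fix $1\le t\le m$, and let $S_j$ be the mean of $D_j,\dots,D_t$. Summing (15) with $y=w_{km+j}$ gives

$$S_{j+1}\le D_j+\mu V_k\qquad(0\le j<t).$$

Since $(t-j+1)S_j=D_j+(t-j)S_{j+1}$, it follows that $S_{j+1}\le S_j+\mu V_k/(t-j+1)$. Hence $D_t=S_t\le S_1+\mu(H-1)V_k$. We also have $S_1\le B_k+\mu V_k$, and $S_1=A_k$ when $t=m$. Therefore

$$D_t\le B_k+\mu HV_k,\qquad B_{k+1}/H\le A_k+\mu V_k .\tag{16}$$

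Lemma 1 and the first bound in (16) give $V_k\le12\delta B_k+6\delta\mu HV_k+3\beta^2$. As $\delta\mu H\le1/100$,

$$V_k\le13\delta B_k+4\beta^2 .\tag{17}$$

Now fix a deterministic $y$, and let $r_k=\mathbb E\|w_{km}-y\|^2$. Sum (15) over the epoch and apply the second bound in (16) to obtain

$$r_{k+1}+\mu mA_k+\frac{\mu m}HB_{k+1}\le r_k+2\mu mD(y)+3\mu^2mV_k .\tag{18}$$

*Step 2: a growth condition.* The first step from $w^o$ has mean-square length $\mu^2\beta^2$, so the hypothesis gives $\mu^2\beta^2\le\epsilon$. By (17),

$$3\mu^2mV_k\le\mu mB_k/H+12m\epsilon .$$

Take $y=w_0$ in (18). The quantity $r_k+\mu mB_k/H$ starts at $\mu mD(w_0)/H$ and grows by at most $2\mu mD(w_0)+12m\epsilon$ per epoch. Thus

$$\mathbb E\|w_T-w_0\|^2\le3\mu TD(w_0)+12T\epsilon .$$

Minkowski's inequality and (7) give

$$\tfrac12\|w_0-w^o\|\le\sqrt\epsilon+\big(\mathbb E\|w_T-w_0\|^2\big)^{1/2}.$$

Since $w_0$ was arbitrary, squaring yields

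$$\|w-w^o\|^2\le24\mu TD(w)+104T\epsilon\qquad\text{for all }w.\tag{19}$$

*Step 3: convergence of SVRG.* Apply Step 1 to SVRG, for which $\beta=0$, with $y=w^o$. By (15), for $1\le t\le m$,

$$r_{k+1}\le\mathbb E\|w_{km+t}-w^o\|^2+2\mu^2mV_k .$$

Average over $t$, use (19), and multiply by $\theta=m/(24T)\le1/24$:

$$\theta r_{k+1}\le\mu mA_k+104\,\theta T\epsilon+\tfrac1{12}\mu^2mV_k .$$

Add this to (18). By (17), $\frac{37}{12}\mu^2mV_k\le\mu mB_k/(2H)$. Hence $\Phi_k=r_k+\mu mB_k/(2H)$, a potential of the kind used in [13], satisfies

$$(1+\theta)\Phi_{k+1}\le\Phi_k+104\,\theta T\epsilon .$$

It follows that $r_k\le(1+\theta)^{-k}\Phi_0+104T\epsilon$. Finally, $\ln(1+\theta)\ge\theta/(1+\theta)\ge m/(25T)$, and smoothness gives $\Phi_0\le(1+m)\|w_0-w^o\|^2$. This proves (8). ∎

## V. Conclusion

On strongly convex problems with smooth convex losses, every intermediate coefficient can outperform optimally tuned SGD and SVRG by a factor of order κ. This is the largest possible order at fixed accuracy. Conversely, for learning rates up to $1/(100\delta H)$, SVRG matches the rate of α-SVRG with a floor that is larger by at most a factor of order $T$, and this factor is sharp.

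Two questions remain open. One is whether the constant in Corollary 1 can be made polynomial in $1/(\alpha(1-\alpha))$. The other is how Theorem 3 changes for larger learning rates or non-convex losses.
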